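# A Short Proof of the Almost Horizon-Free Bound for Best Policy Identification with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the gap- and variance-dependent sample complexity of BESPOKE, the algorithm of Zanette, Kochenderfer and Brunskill for discounted Markov decision processes (MDPs) with a generative model. BESPOKE plans its samples by maximizing an error bound over near-optimal policies. We show that this maximum equals, within a factor of two, a maximum over *all* policies of the error divided by the suboptimality. No candidate sets then need to be tracked, and a single tolerance for each state-action pair yields all three terms of the bound.

## 1 Introduction

A learner with a generative model should need few samples to discard a clearly bad action, even when the horizon is long. The main theorem of [ZKB19] (their Theorem 2) makes this precise. It bounds the total sample complexity of BESPOKE by a sum over state-action pairs, in which a suboptimal action costs about as much as a bandit arm with the same gap and variance. The proof relates three minimax programs, follows sets of candidate policies through all episodes, and splits the pairs into three classes.

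We prove the same bound for the same algorithm, using two observations.

First, any policy can be mixed with the empirically optimal one until the mixture is near-optimal. The program solved by BESPOKE therefore controls the error of every policy, in proportion to its suboptimality. Correctness follows from an induction that looks back only one episode.

Second, let $H$ be the horizon and $\epsilon$ the target accuracy. A pair with gap $\Delta$ and variance $v$ can tolerate an error of order
$$\Delta+\frac{\epsilon}{H}+\frac{\epsilon v}{H^2}.$$
The three terms of the sample complexity come from three lower bounds on this one expression.

We use only basic facts about MDPs and scalar concentration inequalities. Two points in the original statements need care. A sample count in the confidence width affects the constant in the correctness theorem, though not the main theorem (Section 3.1). Also, the main theorem bounds the *total* number of samples: we show that it is false if read as a cap on each pair (Section 6).

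## 2 Notation and Preliminaries

The MDP has $S$ states, $A$ actions, transitions $p$, discount $\gamma\in[0,1)$ and random rewards $R\in[0,1]$ with mean $r$. Let $H=1/(1-\gamma)$. Policies $\pi$ are stationary and deterministic, and $\pi^\star$ is optimal. We write $x=(s,a)$ for a pair. A function $U$ of the state is also viewed as a function of $x$, and $pU(x)=p(x)^\top U$. Operations and inequalities on functions are pointwise. Define
$$\Delta=V^\star-r-\gamma pV^\star,\qquad v=\operatorname{Var}R+\gamma^2\operatorname{Var}_pV^\star,\qquad \sigma=\sqrt{\operatorname{Var}R}+\gamma\sqrt{\operatorname{Var}_pV^\star}\le\sqrt{2v}.$$

Episode $k$ has accuracy $\epsilon_k=2^{1-k}H$. It starts from the empirical MDP $\widehat{\mathcal M}_k$, built from $n^k_x$ samples of each pair $x$. Hats denote quantities of that MDP; in particular $\widehat\sigma_k$ uses the empirical variances of $R$ and $\widehat V^\star_k$. The one-step error is
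$$\xi_k=\widehat r_k-r+\gamma(\widehat p_k-p)V^\star.$$

For a failure probability $\delta$, put
$$\kappa=\tfrac1{625},\qquad q=1+\kappa,\qquad c_n=\ln\frac{16SAn^2}{\delta},\qquad u(n)=\frac{2Hc_n}{n-1},\qquad u_k=\min\{H/4,\,u(n^k)\}.$$
Both $c_n/n$ and $u(n)$ decrease for $n\ge2$. Every pair first receives $n_{min}$ samples, where $n_{min}$ is the least integer $n\geq2$ with
$$\gamma H\sqrt{2Sc_n/n}\le\kappa. \tag{1}$$
These are the constants of [ZKB19]. The notation $\tilde O$ hides polylogarithmic factors in $S,A,H,1/\delta$ and $H/\epsilon_k$.

**Lemma 1 (Good Event).** *With probability at least $1-\delta$, at every pair and in every episode,*
$$|\xi_k|\le\sigma\sqrt{2c_{n^k}/n^k}+u(n^k)/6, \tag{2}$$
$$|\widehat\sigma_k-\sigma|\le\gamma\|\widehat V^\star_k-V^\star\|_\infty+\sqrt{Hu_k}, \tag{3}$$
$$\gamma H\|\widehat p_k-p\|_1\le\kappa. \tag{4}$$

This is a routine union bound, given in Appendix A. Through Section 5 we work on this event, and the argument is deterministic.

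For a function $f$ of the pair, let
$$G^\pi f(s)=\mathbb E^\pi\Big[\sum_{i\ge0}\gamma^if(s_i,a_i)\,\Big|\,s_0=s\Big],\qquad \|f\|_\pi=\|G^\pi f\|_\infty.$$
Define $\widehat G^\pi_k$ and $\|f\|_{\pi,k}$ likewise on $\widehat{\mathcal M}_k$. For both seminorms, $\|1\|=H$, and $|f|\le g$ implies $\|f\|\le\|g\|$. Telescoping gives, in either MDP,
$$G^\pi(U-\gamma pU)=U. \tag{5}$$
Taking $U=V^\star$ or $U=\widehat V^\star_k$ gives the following expressions for the true and empirical losses of a policy, and for its empirical value:
$$L(\pi):=\|V^\star-V^\pi\|_\infty=\|\Delta\|_\pi,\qquad \widehat L_k(\pi):=\|\widehat V_k^\star-\widehat V_k^\pi\|_\infty=\|\widehat\Delta_k\|_{\pi,k},$$
$$\widehat V^\pi_k-V^\star=\widehat G^\pi_k(\xi_k-\Delta). \tag{6}$$

**Lemma 2 (Change of Model).** *For all $f$ and $\pi$, $\ \|f\|_{\pi,k}\le q\|f\|_\pi$ and $\|f\|_\pi\le q\|f\|_{\pi,k}$.*

*Proof.* Let $U=G^\pi f$, so that $f=U-\gamma pU$ on the pairs used by $\pi$. By (5) on $\widehat{\mathcal M}_k$,
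$$\widehat G^\pi_kf-U=\widehat G^\pi_k\big(\gamma(\widehat p_k-p)U\big).$$
By (4), the right side has norm at most $\kappa\|U\|_\infty$. Exchanging the two MDPs gives the second inequality. ∎

## 3 Sampling Strategy Given an Empirical MDP

### 3.1 The Minimax Program

In episode $k$, BESPOKE assigns to a proposed allocation $n=(n_x)$ the confidence widths
$$b_k(n)=(\widehat\sigma_k+\gamma\epsilon_k)\sqrt{2c_n/n}+u(n)/6+B_k(n).$$
The last term pays for estimating the variance. We treat two versions together:
$$\text{printed: } B_k(n)=u(n),\qquad\qquad\text{amended: } B_k(n)=\sqrt{u_k\,u(n)}.$$
The printed version is equations (218)–(219) of [ZKB19]. Its derivation does not distinguish the proposed count $n$ from the count $n^k$ at which the variance was estimated. The amended version does.

Let $W_k$ be the set of discounted visit vectors of $\widehat{\mathcal M}_k$, with randomization and any starting distribution allowed. These are the $w\ge0$ for which some distribution $\rho$ satisfies the flow equations
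$$w^\top(U-\gamma\widehat p_kU)=\rho^\top U\quad\text{for all }U. \tag{7}$$
The set $W_k$ is convex, and by (5) it contains every row of every $\widehat G^\pi_k$. The empirical suboptimality of $w$ is $\rho^\top\widehat V^\star_k-w^\top\widehat r_k=w^\top\widehat\Delta_k$.

**Definition 1 (The Test).** *For $b\ge0$, let*
$$F_k(b)=\max\{w^\top b:\ w\in W_k,\ w^\top\widehat\Delta_k\le20\epsilon_k\}.$$
*An allocation $n$ passes the test if $F_k(b_k(n))+2\kappa\epsilon_k\le\epsilon_k/2$.*

Here $F_k$ is the linear program (217) of [ZKB19], which their algorithm solves in dual form.

### 3.2 Removing the Constraint

**Lemma 3 (The Test Controls Every Policy).** *For $b\ge0$, let*
$$g_k(\pi)=\max\Big\{1,\frac{\widehat L_k(\pi)}{20\epsilon_k}\Big\},\qquad N=\max_\pi\frac{\|b\|_{\pi,k}}{g_k(\pi)}.$$
*Then $N\le F_k(b)\le2N$.*

*Proof.* Let $w$ be a row of $\widehat G^\pi_k$. Let $w^\star$ be a row for the empirically optimal policy $\widehat\pi^\star_k$, so that $w^{\star\top}\widehat\Delta_k=0$. With $g=g_k(\pi)$, the mixture $w/g+(1-1/g)w^\star$ is feasible. Hence $w^\top b/g\le F_k(b)$, which proves the lower bound.

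For the upper bound, fix $\lambda>N/(20\epsilon_k)$. Let $\pi$ be optimal for the reward $b-\lambda\widehat\Delta_k$ under the dynamics $\widehat p_k$, and let $U$ be its value. Comparison with $\widehat\pi^\star_k$ shows that $U\ge0$, and so
$$\lambda\widehat L_k(\pi)\le\|b\|_{\pi,k}\le Ng_k(\pi).$$
By the choice of $\lambda$, this forces $g_k(\pi)=1$. Thus $U\le\widehat G^\pi_kb\le N$. Bellman's inequality $b-\lambda\widehat\Delta_k\le U-\gamma\widehat p_kU$ and (7) now give $w^\top b\le N+20\lambda\epsilon_k$ for every feasible $w$. Let $\lambda$ decrease to $N/(20\epsilon_k)$. ∎

The lower bound will give correctness, and the upper bound will give the sample complexity.

## 4 Algorithm

> **Algorithm 1: BESPOKE [ZKB19].** Input: $\delta\in(0,1)$ and $\epsilon_{Input}\in(0,H]$.
>
> Draw $n^1_x=n_{min}$ samples of every pair. For $k=1,2,\dots$:
>
> 1. For $n_{max}=1,2,4,\dots$, minimize $F_k(b_k(n))$ subject to $n_x\ge2$ and $\sum_xn_x\le n_{max}$, until a minimizer $n$ passes the test.
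> 2. Sample up to $n^{k+1}=\max\{n^k,\lceil n\rceil\}$ and solve $\widehat{\mathcal M}_{k+1}$.
> 3. If $\epsilon_{k+1}\le\epsilon_{Input}$, return $\widehat\pi^\star_{k+1}$.

Step 1 ends because the widths tend to zero. The final accuracy $\epsilon_{k+1}$ lies in $[\epsilon_{Input}/2,\epsilon_{Input}]$.

Call $\widehat{\mathcal M}_k$ **$e$-faithful** if $\|\widehat V^\star_k-V^\star\|_\infty\le e$ and, for every $\pi$,
$$L(\pi)\le2e+2\widehat L_k(\pi),\qquad \widehat L_k(\pi)\le2e+2L(\pi).$$

**Lemma 4 (Small Relative Errors Suffice).** *If $q^2\|\xi_k\|_\pi\le E(\pi):=\max\{e,L(\pi)/4\}$ for every $\pi$, then $\widehat{\mathcal M}_k$ is $e$-faithful.*

*Proof.* Lemma 2 gives $\|\xi_k\|_{\pi,k}\le E(\pi)/q$. Since $\Delta$ vanishes along $\pi^\star$, identity (6) at $\pi^\star$ gives $\widehat V^\star_k\ge V^\star-e/q$. For any $\pi$, (6) reads
$$\widehat G^\pi_k\Delta=\widehat G^\pi_k\xi_k+(V^\star-\widehat V^\star_k)+(\widehat V^\star_k-\widehat V^\pi_k). \tag{8}$$
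The left side is nonnegative, so
$$L(\pi)\le q\|\Delta\|_{\pi,k}\le E(\pi)+e+q\widehat L_k(\pi).$$
For either value of $E(\pi)$, this implies $L(\pi)\le2e+2\widehat L_k(\pi)$.

In particular $E(\widehat\pi^\star_k)=e$, and (6) at $\widehat\pi^\star_k$ gives $\widehat V^\star_k\le V^\star+e$. Finally, solving (8) for its last term gives $\widehat L_k(\pi)\le qL(\pi)+E(\pi)+e\le2e+2L(\pi)$. ∎

**Theorem 1 (Correctness).** *Let $\alpha=1$ for the amended widths and $\alpha=2$ for the printed ones. With probability at least $1-\delta$, every $\widehat{\mathcal M}_k$ is $\alpha\epsilon_k$-faithful. In particular,*
$$\|V^\star-\widehat V^\star_k\|_\infty\le\alpha\epsilon_k,\qquad\|V^\star-V^{\widehat\pi^\star_k}\|_\infty\le2\alpha\epsilon_k.$$

The constants stated in [ZKB19] correspond to $\alpha=1$. We do not obtain them for the printed widths. In that version one further episode recovers the same accuracy, and the bound of Theorem 2 is unaffected.

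*Proof.* Let $D_k(\pi)=\max\{\epsilon_k,L(\pi)/8\}$. We prove faithfulness by induction, together with
$$\|u_k\|_\pi\le6D_k(\pi)\ \ \text{(amended)},\qquad\|u_k\|_\pi\le D_k(\pi)\ \ \text{(printed)}. \tag{9}$$

For $k=1$, faithfulness holds because all values lie in $[0,H]$ and $\epsilon_1=H$. Also $u_1\le1$, which gives (9). Indeed, either $H\le4$, or $\gamma>3/4$ and (1) gives $u(n_{min})\le2\kappa^2/(\gamma^2H)\le1$.

Assume both claims for $k$. Put $n=n^{k+1}$ and $\beta=b_k(n)$. Widths decrease with the counts, so $F_k(\beta)\le(1-4\kappa)\epsilon_{k+1}$. Faithfulness gives
$$\epsilon_{k+1}g_k(\pi)\le\max\Big\{\epsilon_{k+1},\frac{4\epsilon_k+2L(\pi)}{40}\Big\}\le D_{k+1}(\pi).$$
Since $q^3(1-4\kappa)\le1$, Lemmas 2 and 3 yield
$$q^2\|\beta\|_\pi\le D_{k+1}(\pi)\quad\text{for every }\pi. \tag{10}$$
This proves (9) for $k+1$, because $u_{k+1}\le6\beta$ in the amended version and $u_{k+1}\le\beta$ in the printed one. Next, (2) and (3) give
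$$|\xi_{k+1}|\le(\widehat\sigma_k+\alpha\gamma\epsilon_k)\sqrt{2c_n/n}+u(n)/6+\sqrt{u_k\,u(n)}.$$

*Amended widths.* The right side is $\beta$, so by (10), Lemma 4 applies with $e=\epsilon_{k+1}$.

*Printed widths.* By (1) and $\sqrt{u_ku(n)}\le u(n)+u_k/4$, the right side is at most $\beta+u_k/4+\kappa\epsilon_k/H$. Using (9), (10) and $D_k\le2D_{k+1}$,
$$q^2\|\xi_{k+1}\|_\pi\le\big(1+q^2(\tfrac12+2\kappa)\big)D_{k+1}(\pi)\le2D_{k+1}(\pi).$$
So Lemma 4 applies with $e=2\epsilon_{k+1}$. ∎

## 5 Sample Complexity Analysis

It remains to exhibit one cheap allocation that passes the test. The next lemma says how much error each pair can carry.

**Lemma 5 (Tolerance).** *Let $0<\epsilon\le H$ and $t=\Delta+\epsilon/H+\epsilon v/H^2$. Then $\|t\|_\pi\le4\epsilon+3L(\pi)$ for every $\pi$.*

*Proof.* Let $U=(V^\star)^2$ and $y=\gamma pV^\star$. Then $U-y^2=(V^\star+y)(r+\Delta)\le2H(1+\Delta)$, so
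$$v\le1+\gamma pU-y^2\le(\gamma pU-U)+3H+2H\Delta.$$
By (5), $\|v\|_\pi\le3H^2+2HL(\pi)$. Hence $\|t\|_\pi\le L(\pi)+\epsilon+3\epsilon+2\epsilon L(\pi)/H$. ∎

**Theorem 2 (Sample Complexity of BESPOKE).** *For either version of the widths, with probability at least $1-\delta$ and for every $k$, the total number of samples drawn through episode $k$ is*
$$\sum_x\tilde O\Big(\Phi_x(\epsilon_k)+\frac{\gamma S}{(1-\gamma)^2}\Big),$$
*where*
$$\Phi_x(\epsilon)=\min\Big\{\frac1{(1-\gamma)^3\epsilon^2},\ \ \frac{v_x}{(1-\gamma)^2\epsilon^2}+\frac1{(1-\gamma)^2\epsilon},\ \ \frac{v_x}{\Delta_x^2}+\frac1{(1-\gamma)\Delta_x}\Big\}.$$
*The last entry is infinite when $\Delta_x=0$.*

*Proof.* Fix an episode $k$ and take $t$ from Lemma 5 with $\epsilon=\epsilon_k$. Let $\theta=1/4000$. At each pair, let $m$ be the least integer $m\ge2$ with
$$\frac{2c_m}{m-1}\le\frac{\theta^2}{M},\qquad\text{where}\quad M=\frac v{t^2}+\frac Ht+\gamma^2H^2.$$

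**The allocation passes the test.** The three terms of $M$ give, respectively,
$$\sigma\sqrt{2c_m/m}\le\sqrt2\,\theta t,\qquad u(m)\le\theta^2t,\qquad\gamma\epsilon\sqrt{2c_m/m}\le\theta\epsilon/H\le\theta t.$$
By (3), Theorem 1 and $2\sqrt{u_kt}\le u_k+t$, both versions of the widths satisfy
$$b_k(m)\le(\sigma+3\gamma\epsilon)\sqrt{2c_m/m}+\tfrac76u(m)+2\sqrt{u_k\,u(m)}\le\theta(6t+u_k).$$
Now apply Lemma 5 and (9), and then faithfulness:
$$\|b_k(m)\|_\pi\le\theta\big(30\epsilon+19L(\pi)\big)\le\theta\big(106\epsilon+38\widehat L_k(\pi)\big)\le866\,\theta\epsilon\,g_k(\pi).$$
By Lemmas 2 and 3, $F_k(b_k(m))\le1732\,q\theta\epsilon<(\tfrac12-2\kappa)\epsilon$, so $m$ passes.

Step 1 therefore stops with $n_{max}\le2\sum_xm_x$. After rounding, the episode draws at most $4\sum_xm_x$ samples.

**The allocation is cheap.** We have $m=\tilde O(1+M)$. We also have
$$t\ge2\epsilon\sqrt{v/H^3},\qquad t\ge\epsilon/H,\qquad t\ge\Delta,$$
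the first by the arithmetic-geometric mean inequality. Together with $H^2/\epsilon\le H^3/\epsilon^2$, these give $v/t^2+H/t\le2\Phi(\epsilon)$. Since $\Phi\ge1$, it follows that $m=\tilde O(\Phi(\epsilon)+\gamma^2H^2)$.

Finally, sum over the $k=1+\log_2(H/\epsilon_k)$ episodes, using $\Phi(\epsilon_j)\le\Phi(\epsilon_k)$ for $j\le k$. Add the initial $n_{min}=\tilde O(1+\gamma^2SH^2)$ samples of each pair. ∎

## 6 Significance of the Argument

**Comparison with the Original Proof.** The analysis in [ZKB19] must show that $\pi^\star$ and every future empirically optimal policy belong to all earlier candidate sets (their Lemmas 12–15 and 17). Inequality (10) holds for all policies, so that question does not arise. The oracle program, the $\star$-program and the comparisons among the three programs (their Lemmas 6 and 7) are not needed either. Lemma 5 replaces the partition of the pairs into three classes and the separate estimate for each class.

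**The Bound Concerns the Total.** The wording of the main theorem in [ZKB19] might also suggest that each pair receives at most its own summand. The proof there, like ours, exhibits one feasible allocation, and this bounds only the total used by the minimizer. In fact no algorithm satisfies the pairwise reading.

**Proposition 1 (No Pairwise Cap).** *Let $\Lambda$ be polylogarithmic in $S,A,H,1/\delta$ and $H/\epsilon$. No algorithm has both of the following properties, each with probability at least $1-\delta$, for all MDPs, $\epsilon$ and $\delta$:*

1. *it returns $\widehat V$ with $\|\widehat V-V^\star\|_\infty\le2\epsilon$;*
2. *it draws at most $\Lambda(\Phi_x(\epsilon)+\gamma SH^2)$ samples of every pair $x$.*

The proof is in Appendix B. It plays no role in Theorems 1 and 2.

## 7 Related Literature and Conclusion

**Related Literature.** The algorithm, the bound and the idea of matching confidence widths to gaps are due to [ZKB19], whose proof is the only earlier one we know. Lemma 2 is a seminorm form of their distribution-shift estimate. The identity $V^\star-V^\pi=G^\pi\Delta$ appears in [Kak03].

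Expanding errors around $V^\star$ and bounding the total variance go back to [GMK13]. Telescoping a squared value function, as in Lemma 5, is a standard device; see [CLZ26] for a recent bound of this kind that holds for all policies.

The two-sided comparison of true and empirical losses, maintained by induction, is borrowed from the contextual bandit analysis of [Aga+14]. A similar invariant removes explicit elimination from a PAC contextual bandit algorithm in [Li+22]. The first half of Lemma 3 is the rescaling argument for star-shaped classes [BBM05], and the second half is a Lagrangian relaxation.

Other results for generative models answer different questions. [AP21] gives gap-dependent guarantees for exact identification as $\delta\to0$. [ZC26] obtains the worst-case rate of uniform sampling up to constants, and [CLZ26] obtains it up to logarithms with a model-free method. These last two bounds have no $S^2AH^2$ term, but they do not adapt to the gaps.

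**Conclusion.** The program solved by BESPOKE is a test of relative error over all policies. With this description, correctness is a one-step induction, and the sample complexity follows from checking a single allocation.

## A Standard Concentration Inequalities

**Proposition 2 ([MP09], Theorems 3 and 10).** *Take $n\ge2$ i.i.d. variables in $[0,1]$ with mean $\mu$ and standard deviation $\tau$. Let $\overline X$ be their sample mean and $T^2$ their unbiased sample variance. For $c>0$, each of*
$$|\overline X-\mu|\le\tau\sqrt{2c/n}+\frac c{3n},\qquad|T-\tau|\le\sqrt{\frac{2c}{n-1}}$$
*fails with probability at most $2e^{-c}$.*

*Proof of Lemma 1.* Draw an infinite i.i.d. sequence of samples for each pair in advance. Fix a pair and $n\ge2$, and apply Proposition 2 to the first $n$ values of $R$ and of $V^\star(s')/H$. The first inequality with $c=c_n$ gives (2), because $1+\gamma H=H$.

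Use the second inequality with $c=c_n-1$, and let $z=\sqrt{2c_n/(n-1)}$. The plug-in standard deviation $\widehat\tau=T\sqrt{(n-1)/n}$ is at most $1/2$, so $|T-\widehat\tau|\le1/(4(n-1))$. If $z\le1$, then
$$|\widehat\tau-\tau|\le\sqrt{z^2-\frac2{n-1}}+\frac1{4(n-1)}\le z.$$
As $\widehat\tau,\tau\in[0,1/2]$, we have $|\widehat\tau-\tau|\le\min\{1/2,z\}$ in all cases. The two variables together contribute $H\min\{1/2,z\}=\sqrt{H\min\{H/4,u(n)\}}$. Standard deviation is a seminorm bounded by the sup norm, so replacing $V^\star$ by $\widehat V^\star_k$ adds at most $\gamma\|\widehat V^\star_k-V^\star\|_\infty$. This gives (3).

Hoeffding's inequality, applied to the $2^S$ subsets of states, gives $\|\widehat p-p\|_1\le\sqrt{2Sc_n/n}$ except with probability $2^Se^{-Sc_n}\le2e^{-c_n}$. With (1), this gives (4).

The total failure probability is at most
$$SA\sum_{n\ge2}(4+4e+2)e^{-c_n}\le\frac{17\delta}{16}\sum_{n\ge2}n^{-2}<\delta.$$
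The bounds hold for all $n$ at once, and hence at the random counts $n^k$. ∎

## B Proof of Proposition 1

Take $H$ to be a large power of two, $\epsilon=H^{-2}$ and $\delta=H^{-4}$. The states are $1,\dots,H+1$. Action *stay* loops, and action *go* moves from $i$ to $\min\{i+1,H+1\}$. Thus $\Lambda$ is polylogarithmic in $H$. Rewards are Bernoulli, so $v\le1/4$. Consider three kinds of instance.

- In $\mathcal M_0$, all means are $1/2$, so $V^\star=H/2$.
- In $\mathcal M_j$, for $1\le j\le H$, the mean of $(j,\text{stay})$ is raised by $H^{-13/4}$. Then $\Delta_{(j,\text{go})}=H^{-9/4}$.
- In $\mathcal M'$, the means of all $(j,\text{go})$ with $j\le H$ are raised by $10H^{-3}$. Then $V^\star(1)\ge H/2+10\epsilon(1-\gamma^H)>H/2+6\epsilon$.

Suppose an algorithm has both properties. For large $H$, property 2 caps every pair at $\Lambda H^6$ samples. In $\mathcal M_j$, it caps $(j,\text{go})$ at $\Lambda H^{9/2}$.

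We use the following change of measure. Draw all samples in advance, and let $Q$ be the law obtained from $P_0$ by raising some means by $\eta$. Suppose an event $\mathcal E$ depends on only $n$ fixed samples among those altered. The likelihood ratio $dP_0/dQ$ of these samples has second moment $(1-4\eta^2)^{-n}$ under $Q$. When $n\eta^2$ is small enough, the Cauchy–Schwarz inequality therefore gives
$$P_0(\mathcal E)\le\sqrt{2Q(\mathcal E)}. \tag{11}$$

Let $\mathcal E_j$ be the event that the algorithm halts with at most $\Lambda H^6$ samples of $(j,\text{stay})$ and more than $\Lambda H^{9/2}$ samples of $(j,\text{go})$. In $\mathcal M_j$, it has probability at most $\delta$. Here $n\eta^2\le\Lambda H^{-1/2}\to0$, so (11) gives $P_0(\mathcal E_j)\le\sqrt{2\delta}$.

Now let $\mathcal E$ be the event that the algorithm halts with at most $\Lambda H^{9/2}$ samples of each $(j,\text{go})$, $j\le H$, and returns $\widehat V(1)\le H/2+2\epsilon$. By the two properties and the previous paragraph,
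$$P_0(\mathcal E)\ge1-2\delta-H\sqrt{2\delta}\to1.$$
In $\mathcal M'$, property 1 gives $\mathcal E$ probability at most $\delta$. This time $n\eta^2\le100\Lambda H^{-1/2}\to0$, so (11) gives $P_0(\mathcal E)\le\sqrt{2\delta}\to0$, a contradiction. ∎
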